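# Rounding Smooth Acyclic Orientations at an Optimal Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

COSMO learns a Directed Acyclic Graph (DAG) by multiplying a free matrix $H$ by a tempered sigmoid of priority differences. At positive temperature the resulting graph $W$ is generally cyclic, and it can fit the data better than any DAG. We ask what its loss says about the order stored in the priorities. Consider least squares on standardized data with top eigenvalue $\kappa$, temperature $t$ and shift $\varepsilon$. We prove that sorting the priorities and refitting gives a DAG whose loss exceeds that of $W$ by at most $K(\kappa)\,e^{-2\varepsilon/t}\|H-W\|_F^2$, where $K(\kappa)=(1+o(1))\ln\kappa$. The bound holds in every dimension and for all parameters without self-loops. It needs neither stationarity nor a generative model. The factor is asymptotically optimal: even the best DAG can require $\ln\kappa-1$, while every rule that only deletes arcs can require a factor linear in $\kappa$. We also give an unbiased randomized rounding that attains $\ln\kappa+1$ without refitting.

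## 1 Introduction

Continuous structure learning replaces the search over DAGs by optimization over weighted graphs that may contain cycles (Zheng et al., 2018; Bello et al., 2022). COSMO (Massidda et al., 2023) does so without an acyclicity constraint. Each vertex has a priority, and a tempered sigmoid damps the arcs that disagree with the priorities. Its authors show that the orientation becomes acyclic as the temperature vanishes, and they bound its acyclicity violation along the way. Neither statement involves the loss. Training, however, happens at positive temperature, where a variable can be predicted from its successors. A small training loss might therefore say little about the order being learned.

In this paper we determine how far the smooth loss can fall below the score of its own order. A backward arc keeps a fraction of its weight of order up to $e^{-\varepsilon/t}$. A perturbation argument thus gives an error of that order, multiplied by a power of the top eigenvalue of the covariance. We show that the error is quadratic in $e^{-\varepsilon/t}$ and logarithmic in the eigenvalue. The logarithm matters because this eigenvalue can grow exponentially with the depth of the generating graph.

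**Contributions.**

- We prove that sorting the priorities and refitting costs only a logarithmic factor times a quantity that we call the *leakage*, which is computable in quadratic time (Theorem 1).
- We show that this factor is asymptotically optimal, leading constant included, and that deleting arcs is exponentially worse (Theorem 2).
- We write every smooth graph as the mean of a random DAG with small variance. For standardized data, this locates the optimal factor between $\ln\kappa-1$ and $\ln\kappa+1$ (Theorem 3).
- We deduce that, below an explicit temperature, the COSMO objective bounds the score of the current order. In equal-variance models, a cyclic iterate can certify that its order is correct (Corollaries 1 and 2).

Section 2 covers earlier work and Section 3 fixes notation. Section 4 states the rounding theorems and Section 5 their consequences. All proofs are in the appendices.

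## 2 Related Works

We know of no earlier bound on the score of the order encoded by a smooth orientation. Table 1 compares the rounding rules that we analyze.

**Table 1.** Worst-case increase of the loss per unit of leakage, for standardized data with top eigenvalue $\kappa$. All entries are proved here.

| Rounding rule | Factor | Reference |
|---|---|---|
| Any deletion of arcs | at least $(\kappa-4)/3$ | Theorem 2 |
| Best DAG | at least $\ln\kappa-1$ | Theorem 2 |
| **Sorting and refitting** | $(1+o(1))\ln\kappa$ | Theorems 1 and 2 |
| **Reweighted sampling** | at most $\ln\kappa+1$, in expectation | Theorem 3 |

**Extracting a DAG.** Cyclic solutions are usually repaired by thresholding (Zheng et al., 2018) or by selecting a heavy acyclic subgraph (Gillot and Parviainen, 2022). NOCURL (Yu et al., 2021) instead extracts an order and refits, which is the type of rule that we justify. The link between order scores and Cholesky factors is standard (Ye et al., 2019).

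**Guarantees for Relaxations.** Wei et al. (2020) and Ng et al. (2022) explain why NOTEARS-type penalties generally reach feasibility only in a limit. The closest positive result is that of Rey et al. (2026): the true DAG minimizes a population augmented Lagrangian with a finite multiplier. They assume equal noise variances, non-negative weights and spectral radius below one, and they also obtain landscape properties that we do not address. Theorem 1 needs none of these assumptions and applies to every order. For triangle listing, Mirsohi et al. (2026) round logistic orientations without loss. Their argument uses concavity of the cost in the out-degrees, a structure that least squares lacks.

**Sampling Orders.** Gadetsky et al. (2020), Charpentier et al. (2022) and Viñas Torné et al. (2026) optimize distributions over orders. The last work computes the expected Gaussian score of a fixed weight matrix under a Plackett–Luce mask. Theorem 3 uses the same family of random orders, but lets the weights depend on the sample.

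**Techniques.** The leakage is the objective of matrix balancing (Osborne, 1960). Zhu et al. (2021) use diagonal similarities in structure learning to bound a spectral radius. Our log-determinant argument is related to the potential used in online regression (Azoury and Warmuth, 2001). Our reweighting builds on Horvitz and Thompson (1952) and on the relation between dropout and ridge penalties (Wager et al., 2013).

## 3 Background

**Order Scores.** Let $\Sigma\succeq0$ be the $d\times d$ empirical or population second-moment matrix of $X_1,\dots,X_d$. A weighted graph $W$, where $W_{uv}$ is the weight of $u\to v$, has loss
$$\mathcal L(W)=\operatorname{tr}\big[(I-W)^\top\Sigma(I-W)\big].$$
For an order $\pi$ of the vertices, let $c_v(\pi)\le\Sigma_{vv}$ be the mean squared residual of the linear regression of $X_v$ on its predecessors. The *score*
$$Q(\pi)=\sum_v c_v(\pi)$$
is the least loss of a DAG compatible with $\pi$. Computing this DAG, which we call *refitting*, takes one Cholesky factorization. Moreover, $\prod_v c_v(\pi)=\det\Sigma$.

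**Smooth Orientations.** Given priorities $p\in\mathbb R^d$ and $t,\varepsilon>0$, COSMO sets
$$W=H\circ S_{t,\varepsilon}(p),\qquad S_{t,\varepsilon}(p)_{uv}=\frac1{1+e^{-(p_v-p_u-\varepsilon)/t}}.$$
An order *sorts* $p$ if it lists the vertices by non-decreasing priority, with ties broken arbitrarily.

Throughout, $H$ and $W$ have zero diagonal. This restriction is necessary, since a self-loop of weight $w$ already lowers the loss to first order in $w$ when $d=1$.

## 4 Rounding Smooth Orientations

Subsection 4.1 treats the order obtained by sorting. Subsection 4.2 gives the matching lower bound and Subsection 4.3 the randomized rule.

### 4.1 Sorting the Priorities

**Definition 1 (Leakage).** Let $D=\operatorname{diag}(e^{p_v/t})$. The leakage of $W$ with respect to $p$ is
$$B=\|DWD^{-1}\|_F^2=\sum_{u\ne v}W_{uv}^2\,e^{2(p_u-p_v)/t}.$$

This quantity arises from a special property of the sigmoid: the part of $H$ that it discards is a multiple of a matrix similar to the part that it keeps.

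**Lemma 1.** *If $W=H\circ S_{t,\varepsilon}(p)$, then $H-W=e^{\varepsilon/t}DWD^{-1}$. Consequently,*
$$B=e^{-2\varepsilon/t}\|H-W\|_F^2,\qquad \|H\|_F^2\ge\|W\|_F^2+e^{2\varepsilon/t}B.$$

*Proof.* See Appendix A.1.

For $\kappa\ge1$, define
$$K(\kappa)=\min_{0<\delta<1/2}\frac{1+\ln\kappa+2\delta^{-2}}{1-2\delta}.$$
Taking $\delta=1/3$ gives $K(\kappa)\le3\ln\kappa+57$. Taking $\delta=(\ln\kappa)^{-1/3}$ gives $K(\kappa)=\ln\kappa+O((\ln\kappa)^{2/3})$ as $\kappa\to\infty$.

**Theorem 1.** *Let $s>0$ and $\kappa\ge1$ satisfy $\Sigma\preceq\kappa sI$. Let $W$ and $p$ be arbitrary, and let $\pi$ sort $p$. If $c_v(\pi)\le s$ for all $v$, then*
$$Q(\pi)\le\mathcal L(W)+sK(\kappa)\,B.\tag{1}$$
*Without the condition on $c_v(\pi)$, it still holds that*
$$\sum_v\phi_s\big(c_v(\pi)\big)\le\mathcal L(W)+sK(\kappa)\,B,\qquad 
\phi_s(c)=\begin{cases}c&c\le s,\\ s+s\ln(c/s)&c>s.\end{cases}\tag{2}$$

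*Proof.* See Appendix B.

For standardized data we may take $s=1$ and $\kappa=d$. By Lemma 1, every iterate of COSMO then satisfies
$$Q(\pi)\le\mathcal L(W)+(1+o(1))\ln d\cdot e^{-2\varepsilon/t}\|H\|_F^2.$$
For unstandardized data, $s$ only has to bound the residual variances. The marginal variances enter through the logarithm alone.

Since $W$ is arbitrary, the theorem also rounds the cyclic output of any other learner. One chooses priorities that make $B$ small, which is a convex problem, and then sorts and refits.

### 4.2 Optimality of the Logarithm

Equicorrelated variables show that the logarithm cannot be avoided.

**Theorem 2.** *Let $d\ge2$, $0<\rho<1$ and $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, with top eigenvalue $\kappa=1+(d-1)\rho$. Let $p=0$ and $W=(\mathbf 1\mathbf 1^\top-I)/(d-1)$. Then every DAG $W'$ satisfies*
$$\frac{\mathcal L(W')-\mathcal L(W)}{B}\ge(1-\rho)\Big[\Big(1-\frac1d\Big)\ln\kappa-1\Big].\tag{3}$$
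*If the DAG $W'$ is obtained from $W$ by deleting arcs, then*
$$\frac{\mathcal L(W')-\mathcal L(W)}{B}\ge\Big(1-\frac1d\Big)\frac{\kappa-1}3-1.\tag{4}$$

*Proof.* See Appendix A.2.

COSMO represents this graph at every temperature, with $H=(1+e^{\varepsilon/t})W$. For fixed $\kappa$ and $d\to\infty$, the two bounds tend to $\ln\kappa-1$ and $(\kappa-4)/3$. For $\rho=1/\ln d$, the first is $(1-o(1))\ln d$. Hence sorting has asymptotically the same worst-case factor as a search over all $d!$ orders, both in terms of $\kappa$ and in terms of $d$.

### 4.3 Sampling without Refitting

Refitting takes cubic time and may add arcs. We now describe a rule that avoids both.

Set $y_v=e^{-2p_v/t}$ and draw independent exponential variables $T_v$ with rates $y_v$. Sorting them gives a Plackett–Luce order. For $u\ne v$, define
$$q_{uv}=1-e^{-y_uT_v},\qquad Z_{uv}=\mathbb E\Big[\frac{q_{uv}}{1+(\kappa-1)q_{uv}}\Big],$$
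$$\widehat W_{uv}=W_{uv}\,\frac{\mathbb 1[T_u<T_v]}{Z_{uv}\,\big(1+(\kappa-1)q_{uv}\big)}.$$
The normalizer $Z_{uv}$ is a one-dimensional integral that depends only on $\kappa$ and $y_v/y_u$. A sample therefore takes $O(d^2)$ evaluations of scalar functions.

**Theorem 3.** *Suppose that $\Sigma_{vv}\le s$ for all $v$ and $\Sigma\preceq\kappa sI$, with $\kappa\ge1$. Then $\widehat W$ is a DAG whose arcs are arcs of $W$, and*
$$\mathbb E\widehat W=W,\qquad\mathbb E\|\widehat W\|_1=\|W\|_1,\qquad\mathbb E\,\mathcal L(\widehat W)\le\mathcal L(W)+s(1+\ln\kappa)B.$$

*Proof.* See Appendix A.3.

Here $\|\cdot\|_1$ is the entrywise norm. The factor is sharper than in Theorem 1, but it requires a bound on the marginal variances and does not concern the learned order itself.

## 5 Consequences for Structure Learning

### 5.1 The Objective as a Certificate

We take the COSMO objective with a squared penalty on $H$:
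$$F(H,p)=\mathcal L\big(H\circ S_{t,\varepsilon}(p)\big)+\lambda_1\|H\|_1+\lambda_2\|H\|_F^2+\lambda_p\|p\|_2.$$
Massidda et al. write this penalty without the square. The choice affects only the present subsection. Let $Q_{\lambda_2}(\pi)$ be the least value of $\mathcal L(W')+\lambda_2\|W'\|_F^2$ over DAGs $W'$ compatible with $\pi$.

**Corollary 1.** *Let $\Sigma$, $s$ and $\kappa$ be as in Theorem 3, and suppose that*
$$\lambda_2e^{2\varepsilon/t}\ge(s+\lambda_2)K(\kappa).\tag{5}$$
*Then $F(H,p)\ge Q_{\lambda_2}(\pi)$ whenever $\pi$ sorts $p$. If $\lambda_1=\lambda_p=0$, every order $\pi$ satisfies*
$$\inf\{F(H,p):\pi\text{ sorts }p\}=Q_{\lambda_2}(\pi).$$

*Proof.* See Appendix A.4.

In the latter case, one positive temperature reproduces the scores of all $d!$ orders. For standardized data with $d\le500$ and $\lambda_2\ge10^{-3}$, condition (5) holds once $\varepsilon/t\ge5.7$.

The condition is asymptotically necessary for large $\kappa$ and small $\lambda_2$. Indeed, suppose that $\lambda_1=0$ and $\lambda_2(1+e^{\varepsilon/t})^2<\ln\kappa-1$. For large $d$, the example of Theorem 2 then has an objective value below the loss of every DAG.

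### 5.2 Certifying the True Order

With equal noise variances, the true graph minimizes least squares among DAGs (Loh and Bühlmann, 2014). Inequality (2) extends this conclusion to cyclic iterates.

**Corollary 2.** *Let $\Sigma=s(I-W^*)^{-\top}(I-W^*)^{-1}$, where $W^*$ is a DAG whose nonzero weights have modulus at least $\beta>0$. Set $\kappa=\lambda_{\max}(\Sigma)/s$. If $W$ and $p$ satisfy*
$$\frac{\mathcal L(W)}s+K(\kappa)B<d+\ln(1+\beta^2)-\frac{\beta^2}{1+\beta^2},$$
*then every order that sorts $p$ is a topological order of $W^*$.*

*Proof.* See Appendix A.5.

The condition can be met at every temperature. Its right side exceeds $d$, and its left side tends to $d$ when $H=W^*$ and the priorities spread along a topological order. If the longest path of $W^*$ has $k$ arcs, the finite Neumann series gives $\ln\kappa\le2k\ln(1+\|W^*\|_{\mathrm{op}})$. For bounded $\|W^*\|_{\mathrm{op}}$, the coefficient of $B$ thus grows at most linearly with depth.

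## 6 Conclusion

The loss of a smooth orientation controls the score of the order that it encodes, however the parameters were obtained. The price is the leakage times a logarithm of the top eigenvalue, and no rounding rule improves the leading constant.

Our results concern linear least squares, and they do not assert that gradient descent reaches a small objective value. We also leave open whether the remainder $O((\ln\kappa)^{2/3})$ for sorting can be replaced by a constant, as it can for sampling.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Dividing by the sigmoid gives $H_{uv}=W_{uv}+e^{\varepsilon/t}e^{(p_u-p_v)/t}W_{uv}$. This proves both identities. The two summands have the same sign, so $H_{uv}^2$ is at least the sum of their squares. ∎

### A.2 Proof of Theorem 2

For every matrix $W'$,
$$\mathcal L(W')=(1-\rho)\|I-W'\|_F^2+\rho\,\|\mathbf 1^\top(I-W')\|^2.\tag{6}$$
The columns of $W$ sum to one, and $B=\|W\|_F^2=d/(d-1)$. Hence $\mathcal L(W)=(1-\rho)(d+B)$.

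For any order, $\prod_vc_v=\det\Sigma=\kappa(1-\rho)^{d-1}$. Applying $x\ge1+\ln x$ to each $c_v/(1-\rho)$ gives
$$Q(\pi)\ge(1-\rho)\Big(d+\ln\frac\kappa{1-\rho}\Big)\ge(1-\rho)(d+\ln\kappa).$$
Subtracting $\mathcal L(W)$ and dividing by $B$ proves (3).

Now let $W'$ be an acyclic subgraph of $W$. In a topological order of $W'$, the vertex with $k$ predecessors has column sum at most $k/(d-1)$. By (6),
$$\mathcal L(W')\ge(1-\rho)d+\rho\sum_{k=0}^{d-1}\Big(1-\frac k{d-1}\Big)^2\ge(1-\rho)d+\frac{\kappa-1}3.$$
Thus $\mathcal L(W')-\mathcal L(W)\ge(\kappa-1)/3-B$, which proves (4). ∎

### A.3 Proof of Theorem 3

Every arc of $\widehat W$ goes from a smaller to a larger value of $T$, so $\widehat W$ is acyclic. Fix $v$, put $a=\kappa-1$, and let $\xi_u\ge0$ be the factor multiplying $W_{uv}$ in the definition of $\widehat W_{uv}$. Conditionally on $T_v$, the variables $\xi_u$ with $u\ne v$ are independent. Their conditional means and variances are
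$$m_u=\frac q{Z(1+aq)},\qquad\tau_u=\frac{q(1-q)}{Z^2(1+aq)^2},$$
where $q=q_{uv}$ and $Z=Z_{uv}$. By the definition of $Z$, we have $\mathbb E\xi_u=1$. This proves the first two identities.

Let $\Delta_v$ be column $v$ of $\widehat W-W$. Since the loss is quadratic and $\mathbb E\Delta_v=0$,
$$\mathbb E\,\mathcal L(\widehat W)=\mathcal L(W)+\sum_v\mathbb E[\Delta_v^\top\Sigma\Delta_v].$$
Given $T_v$, the covariance of $\Delta_v$ is diagonal. We bound its contribution using $\Sigma_{uu}\le s$, and that of the conditional mean using $\Sigma\preceq\kappa sI$:
$$\mathbb E[\Delta_v^\top\Sigma\Delta_v]\le s\sum_{u\ne v}W_{uv}^2\,\mathbb E\big[\tau_u+\kappa(m_u-1)^2\big].$$
Because $q(1-q)+\kappa q^2=q(1+aq)$, the last expectation equals $1/Z-\kappa$.

To bound $Z$, let $\nu$ be an independent geometric variable with $\Pr(\nu=n)=\kappa^{-1}(1-\kappa^{-1})^{n-1}$ for $n\ge1$. For fixed $q$, summing the series gives $\kappa q/(1+aq)=1-\mathbb E_\nu(1-q)^\nu$. With $r=y_v/y_u$, integration over $T_v$ and Jensen's inequality give
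$$\kappa Z=1-\mathbb E\,e^{-\nu y_uT_v}=\mathbb E\,\frac1{1+r/\nu}\ge\frac1{1+r\,\mathbb E[1/\nu]}.$$
For $\kappa>1$ we have $\kappa\,\mathbb E[1/\nu]=\kappa\ln\kappa/(\kappa-1)\le1+\ln\kappa$, and for $\kappa=1$ the value is one. Hence $1/Z-\kappa\le(1+\ln\kappa)\,y_v/y_u$. Since $B=\sum_{u\ne v}W_{uv}^2y_v/y_u$, the claim follows. ∎

### A.4 Proof of Corollary 1

Let $\mathcal L'$ and $Q'$ be the loss and score for $\Sigma'=\Sigma+\lambda_2I$. On matrices with zero diagonal, $\mathcal L'(W)=\mathcal L(W)+\lambda_2\|W\|_F^2+d\lambda_2$. Therefore $Q'=Q_{\lambda_2}+d\lambda_2$.

The diagonal entries of $\Sigma'$ are at most $s+\lambda_2$, and $\Sigma'\preceq\kappa(s+\lambda_2)I$. Lemma 1, condition (5) and Theorem 1 give
$$F(H,p)\ge\mathcal L'(W)-d\lambda_2+(s+\lambda_2)K(\kappa)B\ge Q_{\lambda_2}(\pi).$$
For the equality, let $H$ attain $Q_{\lambda_2}(\pi)$ and let $p_v$ be $n$ times the position of $v$ in $\pi$. As $n\to\infty$, we have $W\to H$ and $F\to Q_{\lambda_2}(\pi)$. ∎

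### A.5 Proof of Corollary 2

Let $\pi$ sort $p$. We have $\prod_vc_v=\det\Sigma=s^d$, which also shows that $\kappa\ge1$. With $\psi(x)=x-1-\ln x$, it follows that
$$\frac1s\sum_v\phi_s(c_v)=d+\sum_{v:\,c_v<s}\psi(c_v/s).\tag{7}$$
The function $\psi$ is non-negative and decreasing on $(0,1]$.

Suppose that $\pi$ is not topological. Let $v$ be the last vertex in $\pi$ with a child before it, and let $C$ consist of $v$ and its predecessors. No vertex outside $C$ has a child in $C$. Thus the variables in $C$ follow the structural equations of $W^*$ restricted to $C$. As in Ghoshal and Honorio (2018), the diagonal of their precision matrix gives
$$\frac s{c_v}=1+\sum_{w\in C}(W^*_{vw})^2\ge1+\beta^2.$$
So (7) is at least $d+\ln(1+\beta^2)-\beta^2/(1+\beta^2)$. By (2), this contradicts the hypothesis. ∎

## B Smooth Orientations and the Score of the Sorted Order

This appendix proves Theorem 1. We bound the loss below by a weighted sum $\sum_vc_v\gamma_v$, up to a small error, and show that the weights $\gamma_v$ fall little below one in total. The obstacle is that trailing blocks of $I-W$ may be singular. Lemma 2 supplies the weighted sum, and Lemma 3 repairs all trailing blocks with few rank-one corrections.

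Relabel the vertices so that $\pi=(1,\dots,d)$. For a matrix $G$, let $G[v]$ be its principal submatrix on $\{v,\dots,d\}$, with $\det G[d+1]=1$. For $G\succeq0$, define the *pivot*
$$g_v(G)=\inf\{x^\top Gx:\ x_v=1,\ x_u=0\text{ for }u<v\}.$$
Pivots are monotone in $G$ and at most $G_{vv}$. They satisfy $g_v(\Lambda G\Lambda)=\Lambda_{vv}^2g_v(G)$ for positive diagonal $\Lambda$. If $G\succ0$, the Schur complement formula gives $g_v(G)=\det G[v]/\det G[v+1]$.

**Lemma 2 (Pivot Bound).** *For every $G\succeq0$, we have $\operatorname{tr}(\Sigma G)\ge\sum_vc_v\,g_v(G)$.*

*Proof.* Gram–Schmidt gives $\Sigma=U^\top U$, where $U$ is upper triangular and $U_{vv}^2=c_v$. Row $v$ of $U$ vanishes before position $v$, so it contributes at least $U_{vv}^2g_v(G)$ to $\operatorname{tr}(UGU^\top)$. ∎

**Lemma 3 (Simultaneous Repair).** *Let $E$ be a real $d\times d$ matrix, $A=I-E$ and $0<\delta<1/2$. There are $N\le\|E\|_F^2/(1-2\delta)$ unit vectors $a_j$ and indices $b_j$ such that $a_j$ is supported on $\{b_j,\dots,d\}$ and, for every $v$,*
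$$A[v]A[v]^\top+\sum_{j:\,b_j\ge v}(a_ja_j^\top)[v]\succeq\delta^2I.\tag{8}$$

*Proof.* Process $v=d,d-1,\dots,1$. While (8) fails at $v$, append a unit vector $a_j$ supported on $\{v,\dots,d\}$ that witnesses the failure, and set $b_j=v$.

Identifying $a_j$ with its restriction, put $r_j=\|A[b_j]^\top a_j\|$ and $o_j=\sum_{i<j}(a_i^\top a_j)^2$. The failure of (8) means that $r_j^2+o_j<\delta^2$. Since $r-r^2$ increases on $[0,1/2]$,
$$r_j+o_j\le r_j-r_j^2+\delta^2\le\delta.$$
Also, $a_j^\top Ea_j=1-a_j^\top Aa_j\ge1-r_j$. After $n$ vectors have been appended, we therefore have
$$\begin{aligned}
0\le\Big\|E-\sum_{j\le n}a_ja_j^\top\Big\|_F^2&=\|E\|_F^2-2\sum_{j\le n}a_j^\top Ea_j+n+2\sum_{j\le n}o_j\\
&\le\|E\|_F^2-(1-2\delta)n.
\end{aligned}$$
Hence the procedure ends within the stated number of steps. ∎

**Proof of Theorem 1.** Put $y_v=e^{-2p_v/t}$ and $y_0=\infty$, so that $y_0>y_1\ge\dots\ge y_d>0$. Let
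$$Y=\operatorname{diag}(y_1,\dots,y_d),\qquad E=Y^{-1/2}WY^{1/2},\qquad A=I-E.$$
Then $E$ has zero diagonal and $\|E\|_F^2=B$. Write $A_u$ and $E_u$ for the columns of $A$ and $E$.

Fix $\delta\in(0,1/2)$ and take the vectors of Lemma 3. For $\theta>0$, define
$$G(\theta)=\sum_u\min\Big\{1,\frac\theta{y_u}\Big\}A_uA_u^\top+\sum_j\min\Big\{1,\frac\theta{\kappa y_{b_j}}\Big\}a_ja_j^\top.$$
For $\theta\ge\kappa y_1$, this equals $G(\infty)=AA^\top+\sum_ja_ja_j^\top$. By (8) at $v=1$, we have $G(\infty)\succeq\delta^2I$. All coefficients are positive, so $G(\theta)\succ0$ for every $\theta$. Our weights are
$$\gamma_v=g_v\big(G(y_v)\big).$$

*Step 1: the weights bound the loss.* Let $z_j=y_{b_j}^{-1/2}Y^{1/2}a_j$. Since $a_j$ is supported on $\{b_j,\dots,d\}$ and $y$ is non-increasing, $\|z_j\|\le1$. Set
$$M=(I-W)(I-W)^\top+\kappa^{-1}\sum_jz_jz_j^\top.$$
Replacing each minimum in $G(\theta)$ by its second argument yields exactly $\theta Y^{-1/2}MY^{-1/2}$. Hence $G(\theta)\preceq\theta Y^{-1/2}MY^{-1/2}$, and taking $\theta=y_v$ gives $\gamma_v\le g_v(M)$. By Lemma 2 and $\Sigma\preceq\kappa sI$,
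$$\sum_vc_v\gamma_v\le\operatorname{tr}(\Sigma M)\le\mathcal L(W)+sN.\tag{9}$$

*Step 2: the weights exceed one by little.* We have $\gamma_v\le G(\infty)_{vv}$ and $G(\infty)_{vv}\ge1$. Moreover, $\operatorname{tr}G(\infty)=d+B+N$. Writing $x^\pm=\max\{\pm x,0\}$, we get
$$\sum_v(\ln\gamma_v)^+\le\sum_v\big(G(\infty)_{vv}-1\big)=B+N.\tag{10}$$

*Step 3: the final determinant.* Let $x_1,\dots,x_d\ge\delta$ be the square roots of the eigenvalues of $G(\infty)$. Since $G(\infty)\succeq AA^\top$, their sum is at least the nuclear norm of $A$, and hence at least $\operatorname{tr}A=d$. As $\sum_ix_i^2=d+B+N$, it follows that $\sum_i(x_i-1)^2\le B+N$. For $x\ge\delta$,
$$x-1-\ln x=\int_1^x\frac{w-1}w\,dw\le\frac{(x-1)^2}{2\delta}.$$
Summing over $i$ gives
$$\ln\det G(\infty)=2\sum_i\ln x_i\ge-\frac{B+N}\delta.\tag{11}$$

*Step 4: the product of the weights.* Express each pivot as a ratio of determinants and regroup:
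$$\sum_v\ln\gamma_v=\ln\det G(\infty)-\sum_{v=1}^d\Big(\ln\det G(y_{v-1})[v]-\ln\det G(y_v)[v]\Big).\tag{12}$$
Fix $v$ and $\theta\in(y_v,y_{v-1})$, different from all $\kappa y_{b_j}$. Abbreviate $G=G(\theta)[v]$. The columns $u\ge v$ have coefficient one. For $u<v$, the column $A_u$ agrees with $-E_u$ on $\{v,\dots,d\}$. Therefore
$$J:=\theta\,\frac{dG}{d\theta}=\sum_{u:\,\theta<y_u}\frac\theta{y_u}(E_uE_u^\top)[v]+\sum_{j:\,\theta<\kappa y_{b_j}}\frac\theta{\kappa y_{b_j}}(a_ja_j^\top)[v].$$
In particular, $0\preceq J\preceq G$ and
$$\operatorname{tr}J\le m(\theta):=\sum_{u:\,\theta<y_u}\frac\theta{y_u}\|E_u\|^2+\sum_{j:\,\theta<\kappa y_{b_j}}\frac\theta{\kappa y_{b_j}}.$$

Let $n(\theta)$ count the indices $j$ with $y_{b_j}<\theta<\kappa y_{b_j}$, and let $R$ be the sum of $(a_ja_j^\top)[v]$ over these indices. Every $j$ with $b_j\ge v$ either appears in $R$ or has coefficient one in $G$. By (8), $G+R\succeq\delta^2I$. Since $G^{-1}-(G+R)^{-1}\succeq0$ and $J\preceq G$,
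$$\begin{aligned}
\theta\,\frac d{d\theta}\ln\det G=\operatorname{tr}(G^{-1}J)
&\le\operatorname{tr}\big[(G+R)^{-1}J\big]+\operatorname{tr}\big[(G^{-1}-(G+R)^{-1})G\big]\\
&=\operatorname{tr}\big[(G+R)^{-1}J\big]+\operatorname{tr}\big[(G+R)^{-1}R\big]\\
&\le\delta^{-2}m(\theta)+n(\theta).
\end{aligned}$$
The last line uses that $(G+R)^{-1}R$ has rank at most $n(\theta)$ and eigenvalues in $[0,1]$.

The intervals $(y_v,y_{v-1})$ are disjoint, and tied priorities contribute zero to (12). Termwise integration gives
$$\int_0^\infty m(\theta)\frac{d\theta}\theta=B+N,\qquad\int_0^\infty n(\theta)\frac{d\theta}\theta=N\ln\kappa.$$
Together with (11) and (12), this yields
$$\sum_v\ln\gamma_v\ge-N\ln\kappa-(\delta^{-1}+\delta^{-2})(B+N).\tag{13}$$

*Step 5: conclusion.* Subtracting (13) from (10) and adding $N$ gives
$$N+\sum_v(\ln\gamma_v)^-\le N(1+\ln\kappa)+(1+\delta^{-1}+\delta^{-2})(B+N).$$
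By Lemma 3, $N\le B/(1-2\delta)$ and $B+N\le2(1-\delta)B/(1-2\delta)$. Also, $(1-\delta)(1+\delta^{-1}+\delta^{-2})\le\delta^{-2}$. For the minimizing $\delta$, the right side is therefore at most $K(\kappa)B$.

Finally, $\phi_s(c)=\min_{x\ge0}(ce^{-x}+sx)$. Taking $x=(\ln\gamma_v)^-$, for which $e^{-x}\le\gamma_v$, and using (9), we obtain
$$\sum_v\phi_s(c_v)\le\sum_vc_v\gamma_v+s\sum_v(\ln\gamma_v)^-\le\mathcal L(W)+sK(\kappa)B.$$
This is (2). When every $c_v\le s$, it reduces to (1). ∎
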